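# Distributed Big-Data Quadratic Optimization via Block-wise Preconditioning: Near-Optimal Communication among Linear Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much communication a network saves by exchanging blocks instead of full gradients when it minimizes an unconstrained strongly convex quadratic in $m$ variables. Suppose that the $k$-th largest eigenvalue of the Hessian lies in $[\mu,\lambda_k]$, and that one agent's Hessian approximates the global one up to a factor two and an additive error $\beta\ge\mu$. Put $\psi_k=\min\{k,\sqrt{\lambda_k/\mu},\sqrt{\beta/\mu}\}$. We give a block method in which each agent sends $\tilde O(\sum_k\psi_k)$ real numbers. It runs on any fixed strongly connected digraph and assumes shared randomness, exact arithmetic and knowledge of these bounds. We prove a lower bound, matching up to logarithms, for all adaptive protocols in which the other agents send affine functions of their data. For full-gradient methods the optimal cost is $\tilde\Theta(m\max_k\psi_k)$. Blocks thus replace the maximum of the $\psi_k$ by their mean, a gain that can reach order $\sqrt m$. We apply the upper bound to Gaussian regression with few samples per agent and to nonconvex problems with Lipschitz Hessians.

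## I. Introduction

Learning and estimation problems often have so many variables that sending one gradient is already expensive. For this setting Notarnicola, Sun, Scutari and Notarstefano proposed Block-SONATA [1], [2], in which agents optimize and transmit one block at a time. Their theory is asymptotic, but their regression experiment, with 2000 variables and 400 samples per agent, shows two further effects. Total communication falls as the blocks shrink. Moreover, keeping an agent's own curvature on a block works better than linearizing, although its full Hessian is singular.

This raises the question of how much blocks can save, and at what block size. We answer it for quadratic costs and linear protocols. Earlier work falls into three groups. Costs below are numbers sent per agent, with logarithms omitted.

*Full-vector methods.* Summing the Hessians costs $m^2$. Conjugate gradients cost $m\min_k(k+\sqrt{\lambda_k/\mu})$ [3]. Preconditioning with a local Hessian, introduced in [4] and accelerated in [5], [6], costs $m\sqrt{\beta/\mu}$. Its number of rounds is optimal in the model of [7].

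*Compressed methods.* Independent compression reduces uplink traffic when there are many agents [8]. When both directions are counted, recent guarantees remain of order $m$ times the square root of a condition number [9]. Yue et al. [10], [11] state the spectrum-dependent bound $\sum_k\sqrt{\lambda_k/\mu}$ for momentum methods with Gaussian sketches.

*Randomized linear algebra.* Deflation [12], Nyström preconditioning [13] and multi-level sketching [14] remove large eigenvalues in centralized solvers. Braverman et al. [15] prove lower bounds on the number of full gradients using Wishart matrices.

Three of these upper bounds are sums over $k$, of $k$, $\sqrt{\lambda_k/\mu}$ and $\sqrt{\beta/\mu}$ respectively. We show that the minimum can be taken *inside* the sum. Define

$$\psi_k=\min\Big\{k,\sqrt{\lambda_k/\mu},\sqrt{\beta/\mu}\Big\},\qquad \Psi=\sum_{k=1}^m\psi_k,\qquad \psi_{\max}=\max_k\psi_k. \tag{1}$$

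Our method costs $\tilde O(\Psi)$ (Theorem III.5). Every linear protocol costs $\tilde\Omega(\Psi)$ in the worst case, and every full-gradient method costs $\tilde\Omega(m\psi_{\max})$ (Theorem IV.1). These statements hold for every admissible choice of $\mu,\beta,\lambda_1,\dots,\lambda_m$. Up to logarithms, $\Psi$ is never larger than the four full-vector and spectrum-dependent bounds above, and it can be smaller than all of them by a factor of order $\sqrt m$.

The upper bound rests on the fact that a local Hessian is a constant-factor preconditioner on a random block of suitable size. Minimizing over that one block cuts off the large eigenvalues, and no eigenvector is ever transmitted. The lower bound uses the fact that adaptive linear measurements cut convex sections out of the positive semidefinite cone.

Our setting is narrower than that of [1] in several ways. We do not treat constraints or nonsmooth terms. Blocks are taken in shared random frames, so the agents are coordinated. We count real numbers and do not charge for local computation. The method is not Block-SONATA itself.

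Section II gives the set-up. Section III presents the method and its analysis, Section IV the lower bounds, and Section V two applications.

## II. Set-up and Preliminaries

### A. Distributed Quadratic Optimization Set-up

A network of $N\ge2$ agents solves

$$\min_{x\in\mathbb R^m}F(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\tfrac12x^\top H_ix-h_i^\top x. \tag{P}$$

Only agent $i$ knows $(H_i,h_i)$. Let $H$ and $h$ be the averages, $x^\star=H^{-1}h$ and $F^\star=F(x^\star)$. A point $x$ is an *$\varepsilon$-solution* if $F(x)-F^\star\le\varepsilon(F(0)-F^\star)$.

**Assumption II.1 (On the problem).** The agents know numbers $\lambda_1\ge\dots\ge\lambda_m\ge\mu>0$ and $\beta\in[\mu,\infty]$ such that:

1. each $H_i\succeq0$, and the $k$-th largest eigenvalue of $H$ lies in $[\mu,\lambda_k]$;
2. $H\preceq2H_1+\beta I$ and $H_1\preceq2H+\beta I$.

The second condition follows from the usual one, $\|H_1-H\|\le\beta$, and is void when $\beta=\infty$. We put $\kappa=\lambda_1/\mu$. The letters $c,C,C_0,\dots$ denote positive absolute constants, and a tilde hides logarithms of the problem parameters and the accuracy.

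*Communication model.* The network is a fixed strongly connected digraph, and the agents share a source of randomness. The *cost* of a protocol is the largest number of reals sent by an agent.

Fix an in-tree and an out-tree rooted at agent 1. In an *exchange of length $d$*, each agent contributes a vector in $\mathbb R^d$, agent 1 receives the average, and its reply in $\mathbb R^d$ is delivered to everyone. By forwarding partial sums, this costs at most $2d$.

**Definition II.2.** A protocol is *linear* if every number sent by an agent $i\ne1$ is an affine function of $(H_i,h_i)$. The coefficients and the order of transmissions may be arbitrary measurable functions of the shared randomness and all earlier transmissions. Agent 1 is unrestricted and produces the output.

In a *full-gradient method*, agent 1 learns about the other agents only by requesting $\nabla F$ at adaptively chosen points. Each request is charged $m$ numbers.

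Linear protocols include linearly sketched gradient and Newton methods, preconditioning by $H_1$, and Block-SONATA with linearized surrogates applied to (P). They do not include methods in which the other agents solve local linear systems or select their largest coordinates.

### B. Two Standard Tools

Call an $m\times r$ matrix a *Gaussian block* if its entries are independent $\mathcal N(0,1/r)$.

Koltchinskii and Lounici [16] prove that the empirical covariance of $r$ samples from $\mathcal N(0,\Sigma)$ has expected operator-norm error at most $C\max\{\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/r},\operatorname{tr}\Sigma/r\}$. Markov's inequality gives the following form.

**Fact II.3.** There is $C_0\ge1$ with the following property. If $\|Y\|\le1$ and $r\ge C_0(\|Y\|_F^2+1)$, then an $m\times r$ Gaussian block $S$ satisfies $\|Y(SS^\top-I)Y^\top\|\le1/3$ with probability at least $0.99$.

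**Lemma II.4 (Restarting).** Suppose a method returns a $\frac12$-solution with probability at least $\frac12$ for every linear term. Then $8L$ runs and $8L$ evaluations of $F$ give a $2^{-L}$-solution with probability at least $1-2^{-L}$.

*Proof.* At the current point $x$, run the method on $y\mapsto F(x+y)-F(x)$, and accept the correction if it lowers $F$. Given the past, each run halves the gap with probability at least $\frac12$. By Hoeffding's inequality, fewer than $L$ runs succeed with probability at most $e^{-9L/4}$. ∎

## III. The Two-Block Distributed Algorithm

The method uses one fixed block to cut the spectrum at a level $\sigma$, and a fresh block at each iteration for the remaining problem. Both have size about

$$m_\sigma=\sum_{k=1}^m\min\{1,\sqrt{\lambda_k/\sigma}\}.$$

This function of $\sigma$ is continuous and nonincreasing, with $m_\mu=m$. Hence there is a unique $\sigma_*\ge\mu$ with $m_{\sigma_*}=\sqrt{\sigma_*/\mu}$. Set

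$$\sigma=\min\{\beta,\sigma_*\},\qquad K=\sqrt{\sigma/\mu},\qquad a=\frac1{9K^2}.$$

**Lemma III.1.** We have $1\le K\le m_\sigma\le m$ and $Km_\sigma\le4\Psi$. If $\sigma<\beta$, then $m_\sigma=K$.

*Proof.* The first and last claims follow from the choice of $\sigma$. Write $Km_\sigma=\sum_k\min\{K,\sqrt{\lambda_k/\mu}\}$. The terms with $k\le K/2$ add up to at most $K^2/2\le Km_\sigma/2$. Each other term is at most $2\psi_k$, since $K<2k$ and $K\le\sqrt{\beta/\mu}$. ∎

### A. Block-wise Preconditioning

Let $S$ be an $m\times r$ Gaussian block. Restricting Assumption II.1 to it directly leaves an additive error $\beta S^\top S$, which is about $(m/r)\beta I$ for $r\ll m$. The next result removes the factor $m/r$.

**Proposition III.2.** Let $X,X'\succeq0$ and $\tau>0$ satisfy $X\preceq2X'+\tau I$. If $r\ge C_0\big(2\operatorname{tr}[X(X+\tau I)^{-1}]+1\big)$, then with probability at least $0.99$,

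$$S^\top XS\preceq4S^\top X'S+3\tau I.$$

*Proof.* Let $P=2X'+\tau I$. Then $P\succeq X$ and $P\succeq(X+\tau I)/2$. Define

$$Z=X^{1/2}P^{-1}(2X')^{1/2},\qquad Y=\sqrt\tau\,X^{1/2}P^{-1}.$$

These matrices satisfy

$$X^{1/2}=Z(2X')^{1/2}+\sqrt\tau\,Y,\qquad ZZ^\top+YY^\top=X^{1/2}P^{-1}X^{1/2}\preceq I.$$

Hence $\|Z\|,\|Y\|\le1$ and $\|Y\|_F^2\le2\operatorname{tr}[X(X+\tau I)^{-1}]$. Fact II.3 gives $\|YS\|^2\le4/3$ with probability at least $0.99$. On this event, every $u$ satisfies

$$\|X^{1/2}Su\|^2\le4\|X'^{1/2}Su\|^2+\tfrac83\tau\|u\|^2.\qquad∎$$

From now on $r=\lceil3C_0m_\sigma\rceil$ and $A=S^\top HS+\sigma I$. Agent 1 builds a surrogate $\hat A$ for $A$ in one of two ways.

- If $\sigma=\beta$, it uses its own curvature. It lets $\hat H$ be the positive part of $H_1-3\beta I$ and sets $\hat A=4S^\top\hat HS+22\beta I$.
- If $\sigma<\beta$, the agents average the matrices $S^\top H_iS$ once, in $r$ exchanges of length $r$, and $\hat A=A$.

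Given a common point $z$, the agents approximately minimize $F(z+Su)+\frac\sigma2\|u\|^2$ over the block variable $u$. Starting from $u^0=0$, they perform $J=\lceil34\ln(2\kappa)\rceil$ steps

$$u^{j+1}=u^j-\hat A^{-1}\big(S^\top\nabla F(z+Su^j)+\sigma u^j\big), \tag{2}$$

and set $x(z)=z+Su^J$. Each step is one exchange of length $r$. This is a regularized form of deflation [12], with the partially linearized surrogate of [1] as the model for $\hat A$.

**Proposition III.3.** With probability at least $0.97$ over $S$, there is a symmetric matrix $M$ such that, for all $z$:

1. $\nabla F(x(z))=2\sigma M(z-x^\star)$;
2. $aI\preceq M\preceq I$, $\;2\sigma M\preceq H$ and $\operatorname{tr}M^{1/2}\le m_\sigma$;
3. $F(x(z))-F^\star\le\sigma(z-x^\star)^\top M(z-x^\star)$.

*Proof.* We use repeatedly that $\operatorname{tr}[H(H+\sigma I)^{-1}]\le m_\sigma$.

*Step 1: $A\preceq\hat A\preceq34A$.* Only the case $\sigma=\beta$ needs proof. Since $\hat H\preceq H_1\preceq\hat H+3\beta I$, Assumption II.1 gives

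$$H\preceq2\hat H+7\beta I,\qquad \hat H\preceq2H+\beta I.$$

The $k$-th eigenvalue of $H_1$ is at most $2\lambda_k+\beta$. Therefore $\operatorname{rank}\hat H\le\#\{k:\lambda_k>\beta\}\le m_\sigma$, and Proposition III.2 applies to both inequalities. With probability at least $0.98$,

$$S^\top HS\preceq4S^\top\hat HS+21\beta I,\qquad S^\top\hat HS\preceq4S^\top HS+3\beta I.$$

The first gives $A\preceq\hat A$. The second gives $\hat A\preceq16S^\top HS+34\beta I\preceq34A$.

*Step 2: exact block minimization.* By the Woodbury identity,

$$\tilde H:=H-HSA^{-1}S^\top H=\sigma(\sigma H^{-1}+SS^\top)^{-1}.$$

Apply Fact II.3 to $Y=(I+\sigma H^{-1})^{-1/2}$, which has $\|Y\|_F^2\le m_\sigma$. With probability at least $0.99$,

$$\tfrac23(I+\sigma H^{-1})\preceq\sigma H^{-1}+SS^\top\preceq\tfrac43(I+\sigma H^{-1}).$$

Since $\sigma\ge\mu$, it follows that $\frac38\mu I\preceq\tilde H\preceq\frac32\sigma I$.

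*Step 3: $J$ steps.* Recursion (2) gives $u^J=-\Pi S^\top H(z-x^\star)$, where

$$\Pi=A^{-1/2}\big[I-(I-A^{1/2}\hat A^{-1}A^{1/2})^J\big]A^{-1/2}.$$

This matrix is symmetric, and Step 1 gives $(1-\frac1{2\kappa})A^{-1}\preceq\Pi\preceq A^{-1}$. Define $2\sigma M=H-HS\Pi S^\top H$. Then claim 1 holds and $2\sigma M\preceq H$. Since $HSA^{-1}S^\top H\preceq H\preceq\lambda_1I$, we also have

$$\tilde H\preceq2\sigma M\preceq\tilde H+\tfrac\mu2I\preceq2\sigma I.$$

So the $k$-th eigenvalue of $M$ lies between $3/(16K^2)\ge a$ and $\min\{1,\lambda_k/\sigma\}$. This proves claim 2.

Finally, $x(z)-x^\star=(I-S\Pi S^\top H)(z-x^\star)$. Expand the squared $H$-norm of this vector and use $\Pi S^\top HS\Pi\preceq\Pi A\Pi\preceq\Pi$. This gives claim 3. ∎

### B. Algorithm Design

It remains to solve $M(z-x^\star)=0$ from short random blocks of the residual. We use momentum with a long memory. Put

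$$\alpha=2-\frac1{\ln(1/a)},\qquad \sum_{j\ge0}\gamma_j\zeta^j=(1-\zeta)^{-\alpha}.$$

The value $\alpha=1$ would give gradient descent, and $\alpha=2$ undamped momentum. Fractional kernels of this kind are classical in control, and Yarotsky [17] uses the idea to accelerate stochastic gradient descent. The resulting dependence on $\operatorname{tr}M^{1/2}$ is the one stated in [10], [11]. We prove it directly for our recursion.

Let $Q=C_1\ln(1/a)$, with $C_1\ge1$ from Lemma III.4 below, and set

$$d=\lceil4Qm_\sigma\rceil,\qquad T=\lceil12QK\rceil,\qquad E=\lceil\log_2(20/(a\varepsilon))\rceil.$$

> **Distributed Algorithm: Two-Block Method**
>
> **Initialization.** Draw $S$, form $\hat A$, and set $z=0$.
>
> **Repeat $E$ times.** Set $z^0=z$. For $t=0,\dots,T-1$:
>
> - *Fixed block.* Compute $x(z^t)$ by (2).
> - *Fresh block.* Draw an $m\times d$ Gaussian block $R^t$. In one exchange of length $d$, give every agent $y^t=(R^t)^\top\nabla F(x(z^t))/(2\sigma)$.
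> - *Local update.* Set $z^{t+1}=z^0-\sum_{s=0}^t\gamma_{t-s}R^sy^s$.
>
> Then set $z=\frac1T\sum_{t<T}z^t$.
>
> **Output** $x(z)$.

All agents hold the same iterates, and the protocol is linear.

### C. Convergence and Communication Cost

**Lemma III.4.** For $\lambda\in[a,1]$ let $D(\zeta)=(1-\zeta)^\alpha+\lambda\zeta$, and write

$$\frac{(1-\zeta)^{\alpha-1}}{D(\zeta)}=\sum_{t\ge0}p_t\zeta^t,\qquad \frac{\lambda\zeta}{D(\zeta)}=\sum_{t\ge1}q_t\zeta^t.$$

For a suitable absolute constant $C_1$, we have $\sum_tp_t^2\le Q\lambda^{-1/2}$ and $\sum_tq_t^2\le Q\lambda^{1/2}$.

*Proof.* Let $\delta=2-\alpha\in(0,\frac12)$. For $\zeta=e^{-i\omega}$ with $\omega\in[0,\pi]$, put $w=2\sin(\omega/2)$ and $\theta=\delta(\pi-\omega)/2$. Since $1-\zeta=we^{i(\pi-\omega)/2}$,

$$|D(\zeta)|^2=(w^\alpha-\lambda)^2+4w^\alpha\lambda\sin^2(\theta/2). \tag{3}$$

This can vanish only if $w^\alpha=\lambda$ and $\omega=\pi$, which is impossible. The same holds for every exponent in $[1,\alpha]$. At exponent 1, the function $1-(1-\lambda)\zeta$ has no zero in the closed unit disc. By the argument principle, neither does $D$. Parseval's identity therefore applies to both series.

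Let $w_0=\lambda^{1/\alpha}$ and $v=w/w_0$. We claim that, for $0\le\nu\le2\alpha-2$,

$$\int_0^\pi\frac{w^\nu}{|D|^2}\,d\omega\le\frac{C\,w_0^{\nu+1}}{\delta\lambda^2}. \tag{4}$$

Where $v\in[\frac12,\sqrt2]$, we have $\omega\le\pi/2$. There $\sin(\theta/2)\ge\delta/4$ and $d\omega\le\sqrt2\,w_0\,dv$. By (3), $|D|^2\ge\lambda^2[(v-1)^2+\delta^2/16]$, and integration gives a bound of the form (4).

Elsewhere $|D|\ge c\lambda\max\{1,v^\alpha\}$, so the integrand is at most $Cw_0^\nu\lambda^{-2}\min\{1,v^{-2}\}$. Since $w\ge2\omega/\pi$, this part contributes at most $Cw_0^{\nu+1}\lambda^{-2}$. This proves (4).

Taking $\nu=2\alpha-2$ and $\nu=0$ gives $\sum p_t^2\le C/(\delta w_0)$ and $\sum q_t^2\le Cw_0/\delta$. Finally, $w_0=\lambda^{1/2}\lambda^{\delta/(2\alpha)}$, and $1\ge\lambda^{\delta/(2\alpha)}\ge a^{\delta/2}=e^{-1/2}$. ∎

**Theorem III.5.** Let Assumption II.1 hold and let $\varepsilon\in(0,1)$. With probability at least $0.9$, the Two-Block Method gives every agent an $\varepsilon$-solution. Its cost is

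$$O\big(\Psi\,\log(2m)\,\log(2m\kappa)\,\log(2m/\varepsilon)\big).$$

It uses $\tilde O(K)$ exchanges of length $O(m_\sigma\log(2m))$, where $K\le\sqrt{\beta/\mu}$.

*Proof.* Fix $S$ in the event of Proposition III.3, and consider one pass of the outer loop, conditionally on $z^0$. Put

$$g^t=M(z^t-x^\star),\qquad \xi^t=(R^t(R^t)^\top-I)g^t.$$

Given the past, $\xi^t$ has mean zero. Its component along a unit vector $v$ has variance $(\|g^t\|^2+(v^\top g^t)^2)/d\le2\|g^t\|^2/d$.

Take components along a unit eigenvector $v$ of $M$ with eigenvalue $\lambda$. The local update becomes

$$g_v^t=g_v^0-\lambda\sum_{s<t}\gamma_{t-1-s}(g_v^s+\xi_v^s).$$

Solving in formal power series gives $g_v^t=p_tg_v^0-\sum_{s<t}q_{t-s}\xi_v^s$.

Let $\Gamma=\sum_{t<T}\mathbb E\|g^t\|^2$, which is finite. The variables $\xi_v^s$ are martingale differences and hence orthogonal. Summing over $t$ and over an eigenbasis, Lemma III.4 yields

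$$\Gamma\le Qa^{-1/2}\|g^0\|^2+\frac{2Q\operatorname{tr}M^{1/2}}d\,\Gamma\le3QK\|g^0\|^2+\frac\Gamma2.$$

By convexity, the averaged point satisfies $\mathbb E\|M(z-x^\star)\|^2\le\Gamma/T\le\frac12\|g^0\|^2$.

After $E$ passes, Proposition III.3 gives

$$\mathbb E[F(x(z))-F^\star]\le\frac{2^{-E}}a\,\sigma\|Mx^\star\|^2\le\frac{2^{-E}}a\,\sigma\,x^{\star\top}Mx^\star\le\frac\varepsilon{20}(F(0)-F^\star).$$

By Markov's inequality, the total failure probability is at most $0.03+0.05$.

There are $ET=O(K\log(2m)\log(2m/\varepsilon))$ iterations. Each uses $J+1$ exchanges and costs $O(Jr+d)=O(m_\sigma\log(2m\kappa))$. The initialization communicates only when $\sigma<\beta$, and then it uses $r=O(K)$ exchanges and costs $O(r^2)=O(Km_\sigma)$. Lemma III.1 completes the proof. ∎

## IV. Lower Bounds

**Theorem IV.1.** Fix the network and the parameters of Assumption II.1. Suppose a method returns a $\frac12$-solution with probability at least $2/3$ on every instance satisfying the assumption.

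1. If it is a linear protocol, its worst-case cost is at least $c\Psi/\log^3(2m)$.
2. If it is a full-gradient method, it requests at least $c\psi_{\max}/\log^2(2m)$ gradients in the worst case.

The use of a Wishart matrix, and the reduction from its smallest eigenvalue to linear systems, follow [15]. The conditioning argument there is specific to matrix–vector products. We replace it by a volume argument that allows arbitrary linear measurements, and apply it to many matrices at once.

*Proof.* Given $(H,h)$, assign $(NH-(N-1)\mu I,\,Nh)$ to agent 2 and $(\mu I,0)$ to all others. A linear protocol of cost $q$ then becomes an algorithm that makes $q$ adaptive affine measurements of $(H,h)$. We cut it off at this cost on inputs that violate Assumption II.1. Lemma II.4 applies in this model, because $F(x)$ and $h-Hx$ are affine in $(H,h)$.

For $h\ne0$, a $\frac12$-solution satisfies $h^\top x>0$. One output cannot do so for both $h$ and $-h$, so at least one measurement or gradient is needed. We may therefore assume that $m$ exceeds any given absolute constant.

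*Step 1: linear protocols have $q\ge cm$.* Take $H=\mu I$ and $h\sim\mathcal N(0,I)$. Apply Lemma II.4 with $L=4$, and note that $\|h\|^2\le4m$ with probability at least $3/4$. Thus $32(q+1)$ measurements give $\|\mu x-h\|^2\le m/4$ with probability at least $11/16$.

Suppose $32(q+1)\le m/2$. Given the answers, $h$ retains a standard Gaussian component of dimension at least $m/2$. The same event then has probability at most $\mathbb P(\chi^2_{\lceil m/2\rceil}\le m/4)\le e^{-m/32}$, a contradiction.

We next prove that, for every index $b$,

$$q\ge c\,b\psi_b/\log^2m. \tag{5}$$

This implies claim 1, since $\Psi\le(1+\ln m)\max_bb\psi_b$. Let $C_2$ be a large integer. If $\psi_b<C_2^2\ln m$, Step 1 gives (5). Otherwise put

$$s=\lfloor\psi_b/C_2\rfloor\ge C_2\ln m-1,\qquad p=\lfloor b/s\rfloor\ge C_2.$$

*Step 2: a random instance.* Let $\mathcal P$ be the convex body of positive semidefinite $s\times s$ matrices of trace $s$. Its dimension $n_s=s(s+1)/2-1$ lies in $[0.5s^2,0.6s^2]$. Draw $X_1,\dots,X_p$ independently and uniformly from $\mathcal P$, and set

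$$H=\mu\big(I+8s^2\operatorname{diag}(X_1,\dots,X_p,0)\big).$$

If $G$ is an $s\times(s+1)$ standard Gaussian matrix, the Wishart density of $GG^\top$ depends only on the trace. Hence $X_j$ has the law of $sGG^\top/\|G\|_F^2$. Standard Gaussian tail bounds give $\|G\|\le4\sqrt s$ and $\|G\|_F^2\ge s^2/2$, except with probability $e^{-s/2}+e^{-s^2/16}$. So with probability at least $0.9$, every $\|X_j\|\le32$.

On that event at most $b$ eigenvalues of $H$ exceed $\mu$, and

$$\|H\|\le\mu(1+256s^2)\le\mu\psi_b^2\le\min\{\lambda_b,\beta\}.$$

The instance therefore satisfies Assumption II.1.

Moreover, $\{X\in\mathcal P:X\succeq tI\}=tI+(1-t)\mathcal P$. This gives

$$\mathbb P\big(\lambda_{\min}(X_j)\ge s^{-2}\big)=(1-s^{-2})^{n_s}\ge0.4.$$

With probability at least $0.9$, at least $p/3$ of the $X_j$ have this property.

*Step 3: a solver identifies well-conditioned matrices.* Let $B=\mu H^{-1}$ and $k=\lceil4\log_3m\rceil$, and let $v^0$ be a uniformly random unit vector. Compute $v^{t+1}\approx Bv^t$ for $t<k$, using Lemma II.4 with linear term $v^t$ and $L=10k$. This takes

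$$q'\le80k^2(q+1)$$

affine measurements of $X=(X_1,\dots,X_p)$.

A successful solve gives $\|v^{t+1}-Bv^t\|\le32^{-k}\|v^t\|$. As $\|B\|\le1$, success of all solves implies

$$\|v^k-B^kv^0\|\le2k\,32^{-k}\le9^{-k}.$$

Let $\mathcal J$ consist of those $j$ for which the $j$-th group of $s$ coordinates of $v^k$ has norm at most $2\cdot9^{-k}$.

If $\lambda_{\min}(X_j)\ge s^{-2}$, then $B$ has norm at most $1/9$ on that group, so $j\in\mathcal J$. If $\lambda_{\min}(X_j)\le s^{-2}/4$, then $B$ has a unit eigenvector $u$ in that group with eigenvalue at least $1/3$. Except with probability $m^{-5/2}$, we have $|u^\top v^0|\ge m^{-3}$. Since $3^{-k}m^{-3}\ge m9^{-k}$, in that case $j\notin\mathcal J$.

Combining these estimates, the following event $\mathcal A$ has probability at least $1/2$:

$$\max_j\|X_j\|\le32,\qquad|\mathcal J|\ge p/3,\qquad\min_{j\in\mathcal J}\lambda_{\min}(X_j)>s^{-2}/4.$$

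*Step 4: few measurements cannot achieve this.* Suppose $q'\le ps^2/12$. Fix the algorithm's randomness. Condition on its answers, which determine $\mathcal J$, and then on all $X_j$ with $j\notin\mathcal J$. Together with the trace constraints, these data define an affine space $\mathcal L$.

The conditional law of $X$ is uniform on the section $\mathcal S=\mathcal L\cap\mathcal P^p$. This follows from Fubini's theorem one measurement at a time: each new functional is determined by earlier answers, and is either constant on the current affine space or slices it into parallel hyperplanes. Almost surely every $X_j$ is positive definite, so $\mathcal S$ has nonempty interior in $\mathcal L$.

The event $\mathcal A$ is possible only if $|\mathcal J|\ge p/3$ and $\mathcal S$ contains a point $X^0$ with all $\|X_j^0\|\le32$. In this case

$$\dim\mathcal L\ge|\mathcal J|n_s-q'\ge ps^2/12.$$

Put $t=1/(128s^2)$, and suppose that $X\in\mathcal S$ lies outside $tX^0+(1-t)\mathcal S$. Then $(X-tX^0)/(1-t)$ lies in $\mathcal L\setminus\mathcal S$, so one of its matrices is not positive semidefinite. The index $j$ of that matrix belongs to $\mathcal J$, because the others are fixed on $\mathcal L$. Consequently

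$$\lambda_{\min}(X_j)<32t=s^{-2}/4,$$

and $\mathcal A$ fails. The conditional probability of $\mathcal A$ is thus at most the relative volume of the shrunken section, namely

$$(1-t)^{\dim\mathcal L}\le e^{-p/1536}<\tfrac12.$$

This contradicts Step 3. Hence $q'>ps^2/12\ge cb\psi_b$, which proves (5).

*Step 5: full gradients.* Choose $b$ with $\psi_b=\psi_{\max}$. If $\psi_b<C_2^2\ln m$, the need for one gradient proves claim 2. Otherwise use Steps 2–4. On these instances a product $Hx$ is determined by at most $b$ measurements. A method requesting $q$ gradients therefore gives $cb\psi_b\le q'\le80k^2(qb+1)$, and claim 2 follows. ∎

**Corollary IV.2 (The gain from blocks).** Under Assumption II.1, and up to logarithmic factors, the optimal worst-case cost is $\Psi$ for linear protocols and $m\psi_{\max}$ for full-gradient methods. Their ratio satisfies

$$1\le\frac{m\psi_{\max}}\Psi\le\sqrt{2m},$$

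and order $\sqrt m$ is attained.

*Proof.* For the first statement it remains to give a full-gradient upper bound. If $\psi_{\max}=\sqrt{\beta/\mu}$, use conjugate gradients preconditioned by $H_1+\beta I$. The condition number is then at most $8\beta/\mu$.

Otherwise let $k=\lfloor\psi_{\max}\rfloor+1$. Either $k>m$ or $\sqrt{\lambda_k/\mu}\le\psi_{\max}$. Plain conjugate gradients need at most $m$ steps, and also at most $k+O(\sqrt{\lambda_k/\mu}\log(2/\varepsilon))$ steps [3]. In both cases $\tilde O(\psi_{\max})$ gradients suffice.

If $\psi_b=\psi_{\max}$, then $\psi_k\ge\min\{k,\psi_{\max}\}$ for $k\le b$. Hence $\Psi\ge\max\{m,\psi_{\max}^2/2\}\ge\psi_{\max}\sqrt{m/2}$.

For sharpness take $\beta=\infty$, with $\lambda_k=\mu m^4$ for $k\le\sqrt m$ and $\lambda_k=\mu$ otherwise. Then $\Psi\le2m$ and $\psi_{\max}=\lfloor\sqrt m\rfloor$. ∎

In this last example each agent sends the equivalent of polylogarithmically many vectors. Each earlier bound quoted in Section I is of order at least $\sqrt m$ vectors.

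## V. Application to Regression and Nonconvex Problems

### A. Regression with Few Local Samples

Let $f_i(x)=\|D_ix-b_i\|^2/(2n)$ with $D_i\in\mathbb R^{n\times m}$ and arbitrary $b_i$. The rows of all the $D_i$ are independent $\mathcal N(0,\Sigma)$. The agents know the eigenvalues $s_1\ge\dots\ge s_m>0$ of $\Sigma$, but not its eigenvectors. As in the experiment of [1], one agent has too few samples to determine $x$, while the network has enough.

**Corollary V.1.** Suppose $3C_0\le n\le m$ and $nN\ge C_0(m+1)$, and put $j=\lfloor n/(3C_0)\rfloor$. With probability at least $0.88$, the Two-Block Method returns an $\varepsilon$-solution at cost

$$\tilde O\Big(\sum_{k>j/2}\sqrt{s_k/s_m}\Big).$$

Thus the largest $\lfloor j/2\rfloor$ eigenvalues enter only through a logarithm.

*Proof.* Fact II.3 with $Y=I$ gives $\frac23\Sigma\preceq H\preceq\frac43\Sigma$. Take

$$\mu=\tfrac23s_m,\qquad\lambda_k=\tfrac43s_k,\qquad\beta=\max\Big\{s_m,\ \frac1j\sum_{k>j}s_k\Big\}.$$

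Then $\operatorname{tr}[\Sigma(\Sigma+\beta I)^{-1}]\le2j$. Fact II.3 with $Y=(\Sigma+\beta I)^{-1/2}\Sigma^{1/2}$ gives $\pm(H_1-\Sigma)\preceq\frac13(\Sigma+\beta I)$. The two events imply Assumption II.1, and hold together with probability at least $0.98$.

Let $V=\sum_{k>j/2}\sqrt{s_k}$. Then $\sqrt{s_j}\le2V/j$ and $\sum_{k>j}s_k\le2V^2/j$, so $j\sqrt\beta\le2V$. Hence

$$\Psi\le j\sqrt{\beta/\mu}+\sum_{k>j}\sqrt{\lambda_k/\mu}\le4V/\sqrt{s_m}.$$

Theorem III.5 completes the proof. ∎

For $s_k=k^{-4}$ and $n\asymp m^{3/4}$, the guarantees compare as follows, up to logarithms.

| Method | Numbers sent per agent |
|---|---|
| Summing the Hessians | $m^2$ |
| Sketched momentum, as stated in [11] | $m^2$ |
| Conjugate gradients [3] | $m^{5/3}$ |
| Full-vector preconditioning [5], [6] | $m^{3/2}$ |
| Two-Block Method | $m^{5/4}$ |

Here $m_\sigma\asymp n$, so the block size is the local sample size up to a logarithm. Theorem IV.1 concerns the worst case under Assumption II.1. We claim no lower bound for Gaussian data.

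### B. Smooth Nonconvex Costs

Now let the $f_i$ be twice differentiable and possibly nonconvex. Suppose that $\nabla^2F$ is $\rho$-Lipschitz and $F(0)-\inf F\le\Delta$. Suppose also that, for all $x$:

- $\|\nabla^2F(x)\|\le L$, and the $k$-th largest eigenvalue of $\nabla^2F(x)$ is at most $\ell_k$, where $L\ge\ell_1\ge\dots\ge\ell_m\ge0$;
- $\|\nabla^2f_1(x)-\nabla^2F(x)\|\le\beta_0$, where $\beta_0=\infty$ is allowed.

All these constants are known to the agents.

**Corollary V.2.** With probability at least $0.9$, the agents can find $x$ with $\|\nabla F(x)\|\le\varepsilon$ at cost

$$\tilde O\Bigg(\Big(1+\frac{\Delta\sqrt\rho}{\varepsilon^{3/2}}\Big)\sum_{k=1}^m\min\Bigg\{k,\sqrt{1+\frac{\min\{\ell_k,\beta_0\}}{\sqrt{\rho\varepsilon}}}\Bigg\}\Bigg).$$

Bounding every $\ell_k$ by $L$ recovers the leading term $m\Delta L^{1/2}\rho^{1/4}\varepsilon^{-7/4}$ of accelerated full-vector methods [18]. The outer loop below is the standard alternation of negative-curvature and regularized steps, as in [18].

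*Proof.* At the current point let $G=\nabla^2F(x)$, and put $\tau_0=\sqrt{\rho\varepsilon}$. The proof of Theorem III.5 does not use convexity of the individual $f_i$. It uses $H_1$ as a preconditioner only through the fact that agent 1 knows a positive semidefinite matrix satisfying Assumption II.1(2).

Hence, if $\tau\ge\tau_0$ and $G\succeq-\frac\tau2I$, the theorem applies to $G+\tau I$ with

$$\mu=\tau/2,\qquad\lambda_k=\ell_k+\tau,\qquad\beta=2\beta_0+\tau.$$

For finite $\beta_0$, agent 1 uses $\nabla^2f_1(x)+(\beta_0+\tau)I$. The resulting $\Psi$ is at most twice the sum in the statement. By Lemma II.4, the accuracy and confidence required below cost only logarithmic factors.

Start with the smallest $\tau=2^j\tau_0\ge2L$, $j\ge0$. While $\tau>\tau_0$, run inverse iteration on $G+\tau I$ from a random unit vector. If $\lambda_{\min}(G)<-\tau/4$, each step shrinks the components with eigenvalue above $-3\tau/16$ by a factor at most $12/13$ relative to the lowest one. Logarithmically many steps then give, with high probability, a unit vector $v$ with $v^\top Gv\le-\tau/8$. Errors of the solves accumulate as in Step 3 of Theorem IV.1.

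If such a $v$ is found, move by $\pm\tau v/(8\rho)$, choosing the sign that makes the linear term nonpositive. Taylor's formula shows that $F$ falls by at least $\tau^3/(1536\rho^2)$, and we begin again at the new point. If none is found, halve $\tau$. With high probability this preserves $G\succeq-\frac\tau2I$.

On reaching $\tau_0$, compute $y$ with $\|(G+\tau_0I)y+\nabla F(x)\|\le\varepsilon/16$, and put $\eta=\frac12\sqrt{\varepsilon/\rho}$. If $\|y\|\le\eta$, then

$$\|\nabla F(x+y)\|\le\varepsilon/16+\tau_0\eta+\rho\eta^2/2\le\varepsilon,$$

and we stop. Otherwise move by $\eta v$ with $v=y/\|y\|$. Since $\nabla F(x)^\top v\le\varepsilon/16-\eta\,v^\top(G+\tau_0I)v$,

$$F(x+\eta v)-F(x)\le\frac{\eta\varepsilon}{16}-\frac34\tau_0\eta^2+\frac{\rho\eta^3}6\le-\frac{\eta\varepsilon}4.$$

Every move lowers $F$ by at least $c\varepsilon^{3/2}/\sqrt\rho$. This bounds the number of moves, and a union bound over all solves and random starts finishes the proof. ∎

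## VI. Conclusions

For unconstrained strongly convex quadratics under Assumption II.1, the optimal cost of linear protocols is $\sum_k\psi_k$ and that of full-gradient methods is $m\max_k\psi_k$, both up to logarithms. The smaller cost is attained with blocks of size about $m_\sigma$. The two effects observed in [1] thus have provable counterparts: blocks can reduce total communication by a polynomial factor, and local curvature can be accurate on a block even when it is poor on the whole space. Nonsmooth regularizers, constraints, uncoordinated block choices and finite precision are outside the results proved here.
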